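# Offline Preference Fine-Tuning without Realizability: A Support-Constrained Method with a Cubic Error Floor and Minimax-Optimal Single-Policy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference fine-tuning of large language models (LLMs) is supported by single-policy coverage guarantees, such as the recent theorem of Wang and Ge (2026). That theorem assumes that the model class represents human rewards exactly. If the class is accurate only up to $\varepsilon$, optimizing a fitted reward can lose order $\varepsilon$, however much data is available. We propose a support-constrained method that reduces this loss to order $\varepsilon^3$. Against any policy in the policy class with coverage $C$, its performance gap is at most an absolute constant times

$$\sqrt{e^{R}CL/n}+\min\{\varepsilon^2,(\varepsilon^2C^2L/n)^{1/3}\}+\varepsilon^3,$$

where $R$ is the reward range, $n$ is the number of comparisons, and $L$ is logarithmic in the class sizes. A matching lower bound shows that this is the minimax rate, jointly in $R$, $C$, $L$, $n$ and $\varepsilon$, once $n$ passes an explicit threshold. The method adapts to unknown $C$ at an additive cost of $O(\log n)$ in $L$. We also prove that no method can adapt to $C$ and $\varepsilon$ together.

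## 1. Introduction

Firms that fine-tune an LLM, for example to answer online reviews, usually work with a fixed set of preference pairs. The learned policy should compete with every good policy that these data cover. Wang and Ge (2026, Theorem 3.4.3) give such a guarantee for a theoretical version of their support-penalized objective. Under realizability and rewards in $[0,R]$, with probability at least $1-\delta$,

$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)\le(1+e^R)^2\sqrt{\frac{2C^{\pi^*}\log(|\Pi|/\delta)}{n}}+(\beta+\lambda)C^{\pi^*}+\frac{(1+e^R)^4\log(|\Pi|/\delta)}{2n\lambda}.\tag{1}$$

Here $\mathcal V$ is the expected true reward, $C^\pi=\mathbb E_\pi[1/\pi_{\rm ref}]$ is the coverage coefficient, and $\beta,\lambda$ are penalty weights. Realizability is a strong requirement, since a customer's reaction may depend on details of a review that no model in the class captures.

Removing it raises several challenges. *First*, maximum likelihood over an imperfect class can concentrate its errors on the rare responses that fine-tuning promotes. *Second*, rewards are seen only through a nonlinear link. Importance weighting therefore recovers win rates rather than values, and the usual debiasing step leaves an error of order $\varepsilon^2$. *Third*, this remaining error is small only for comparisons between responses of similar reward, and the data contain few such comparisons among good responses. *Fourth*, the best penalty weight depends on the unknown coverage of the comparator.

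We address these challenges with a method of four modules. Theorem 3.6.1 extends Equation 1 to imperfect classes. At $\varepsilon=0$ it also has a smaller coverage coefficient, no $\beta$ term, and the factor $e^{R/2}$ in place of $e^{2R}$ after tuning. Theorem 4.1 shows that each term of the resulting rate is necessary.

## 2. LITERATURE REVIEW

### 2.1 Single-Policy Coverage

The coefficient $C^\pi$ comes from offline contextual bandits (Gabbianelli et al. 2024, L. Wang et al. 2024). For preference data, Zhu et al. (2023) and Zhan et al. (2023) obtain single-policy guarantees from confidence sets. The $\chi$PO method of Huang et al. (2024) uses the smaller coefficient $D^\pi=\mathbb E_\pi[\pi/\pi_{\rm ref}]$. After tuning, its gap is $O(V_{\max}e^{2R}\sqrt{D^{\pi^*}\log(|\Pi|/\delta)/n})$, where $V_{\max}$ bounds the implicit rewards. The factor $e^{R/2}$ appears in the reward estimation bounds of Zhao et al. (2024) and in the tabular guarantee of Barla et al. (2026), which also needs no knowledge of coverage.

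These results assume realizability. We adopt the $\chi^2$ penalty of Huang et al. (2024). Our main contribution concerns $\varepsilon>0$.

### 2.2 Misspecification under Distribution Shift

Amortila et al. (2024) show that least squares amplifies a uniform approximation error by a coverage factor. Their disagreement-based regression removes the amplification and leaves a prediction error of order $\varepsilon$. Our first module adapts their idea to comparisons, using least favorable pairs in the spirit of Huber (1965). The other modules reduce the loss from $\varepsilon$ to $\varepsilon^3$.

### 2.3 Debiasing and Hidden Heterogeneity

Orthogonal scores make the effect of a nuisance error quadratic (Chernozhukov et al. 2018, Foster and Syrgkanis 2023). Zhang et al. (2025) and Frauen et al. (2026) develop such scores for evaluating LLMs from comparisons. One of our two estimators is a score of this kind.

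Siththaranjan et al. (2024) and Gölz et al. (2025) show that comparisons need not identify average utility when utilities vary in a hidden way. Our lower bounds use this phenomenon, with the variation placed across reviews. To our knowledge, neither the cubic floor under single-policy coverage nor the joint minimax rate has been established before.

## 3. SUPPORT-CONSTRAINED PREFERENCE FINETUNING WITHOUT REALIZABILITY

### 3.1 Overview

Reviews $x$ follow an unknown distribution $\rho$ on a countable set, and responses lie in a finite set $\mathcal Y$. The reference policy $\mu=\pi_{\rm ref}$ is known and positive. Write $\Delta f(x,a,b)=f(x,a)-f(x,b)$, and let $\sigma$ be the logistic function. We observe $n$ independent tuples $(x,a,b,h)$ with

$$x\sim\rho,\qquad a,b\overset{\rm iid}{\sim}\mu(\cdot|x),\qquad h\sim{\rm Bernoulli}(\sigma(z)),\quad z=\Delta r^*(x,a,b).$$

The performance metric is $\mathcal V(\pi)=\mathbb E_{x\sim\rho,\,a\sim\pi(\cdot|x)}\,r^*(x,a)$. We are given an arbitrary finite policy class $\Pi$ and a finite reward class $\mathcal F$.

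**Assumption 3.1** (Approximate, bounded rewards). For given $R\ge1$ and $\varepsilon\in[0,1]$, the reward $r^*$ and all $f\in\mathcal F$ take values in $[0,R]$, and some $f^\circ\in\mathcal F$ satisfies $|\Delta f^\circ-\Delta r^*|\le\varepsilon$ everywhere.

The setting of Equation 1 is the case $\varepsilon=0$, with $\mathcal F$ the implicit rewards indexed by $\Pi$. Define

$$d_\pi(x)=\sum_a\frac{\pi(a|x)^2}{\mu(a|x)},\qquad D^\pi=\mathbb E_x\,d_\pi(x),\qquad\text{so that}\quad 1\le D^\pi\le C^\pi.$$

The method takes a list $\Lambda$ of weights $R\ge\lambda_1>\dots>\lambda_K>0$ with $\lambda_j\ge9\lambda_{j+1}$. A single weight is allowed. Put

$$\kappa=e^R,\qquad L=\log(|\mathcal F||\Pi|/\delta)+K,\qquad s=L/n.$$

The first half of the data is used in Section 3.2 and the second half in Section 3.4. Throughout, $O(\cdot)$ hides only absolute constants. Table 1 summarizes the modules.

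Table 1. Research challenges, research gaps and technical contributions.

| Challenge | Gap | Contribution |
|---|---|---|
| Errors concentrate on rare responses | Likelihood controls only average error | A robust reward fit (Section 3.2) |
| The link is nonlinear | Debiasing leaves order $\varepsilon^2$ | A support constraint that makes this bias nearly common to all candidates (Section 3.3) |
| Close comparisons are scarce | Using only these has high variance | An estimator that combines close and distant comparisons (Section 3.4) |
| Coverage is unknown | The common bias changes with the weight | A safe rule for lowering the weight (Section 3.5) |

### 3.2 Robust Reward Fitting

Let $p_u$ be the Bernoulli mass function with logit $u$. For $f,f'\in\mathcal F$ and one tuple, put $u=\Delta f$, $v=\Delta f'$, $\tau=\varepsilon\,{\rm sign}(u-v)$ and

$$\ell_{f,f'}=\mathbb I\{|u-v|>2\varepsilon\}\log\frac{p_{u-\tau}(h)}{p_{v+\tau}(h)}.$$

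Note that $\ell_{f',f}=-\ell_{f,f'}$. Summing over the first half of the data, choose

$$\hat f\in\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}\sum\ell_{f',f}.$$

### 3.3 Reward-Based Support Constraint

Call a weight $\lambda$ *active* if $\sqrt s\le\lambda\le\varepsilon^2$ and $\varepsilon\le1/30$. For an active weight and a review $x$, define the following objects.

- The threshold $t_x$ is the largest $t$ with $\mu(\hat f\ge t\,|\,x)\ge\lambda/\varepsilon$.
- The distribution $\nu_x$ is $\mu(\cdot|x)$ conditioned on $\{\hat f\ge t_x\}$.
- The support is $S_x=\{a:\hat f(x,a)\ge t_x-16\varepsilon\}$.
- The band is $B_x=\{a\in S_x:\hat f(x,a)\le t_x\}$ if this set has $\mu$-mass at least $\lambda/(20\varepsilon^2)$. Otherwise $B_x=\emptyset$.

For an inactive weight, set $S_x=\mathcal Y$ and $B_x=\emptyset$.

The operator $T_\lambda$ modifies a policy $\pi$ in two steps. It first replaces $\pi(\cdot|x)$ by $\mu(\cdot|x)$ wherever $\lambda d_\pi(x)>R$. It then moves all mass outside $S_x$ to $\nu_x$. We write $q_\pi(x)=1-\pi(S_x|x)$ and $Q^\pi=\mathbb E_x\,q_\pi(x)$, leaving the dependence on $\lambda$ implicit.

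### 3.4 Evaluation from Close and Distant Comparisons

Let $\bar\pi$ agree with $\pi$ outside $B_x$ and spread the mass $\pi(B_x|x)$ over $B_x$ in proportion to $\mu$. By the Cauchy–Schwarz inequality, $d_{\bar\pi}\le d_\pi$. With $u=\Delta\hat f(x,a,b)$, define

$$Z^{\rm near}=\frac{\pi(a|x)}{\mu(a|x)}\,\frac{\mathbb I\{a,b\in B_x\}}{\mu(B_x|x)}\,(4h-2),\qquad Z^{\rm far}=\frac{\bar\pi(a|x)}{\mu(a|x)}\left(u+\frac{h-\sigma(u)}{\sigma'(u)}\right),$$

where $Z^{\rm near}=0$ if $B_x=\emptyset$.

The first score estimates $\mathcal V(\pi)-\mathcal V(\bar\pi)$. Its bias is cubic because $\sigma''(0)=0$. The second estimates $\mathcal V(\bar\pi)-\mathcal V(\mu)$. Its bias is quadratic, but it is the same for all policies supported on the band, so it cancels when they are compared.

Split the second half of the data into $N=\lceil A_2L\rceil$ equal blocks, discarding any remainder. Let $\hat{\mathcal V}_\lambda(\pi)$ be the median of the block means of $Z^{\rm near}$ plus the median of the block means of $Z^{\rm far}$. These are median-of-means estimators (see Lugosi and Mendelson 2019). Let $\hat D^\pi$ and $\hat Q^\pi$ be the averages of $d_\pi$ and $q_\pi$ over the second half. If $n<4N$, the method simply returns $\mu$.

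### 3.5 Safe Relaxation of Conservatism

Define

$$\mathcal E_\lambda=\lambda+\frac{\kappa s}{\lambda}+\varepsilon^2\min\Big\{1,\frac{s}{\lambda^2}\Big\}+\varepsilon^3,\qquad\Gamma_\lambda=A_0\mathcal E_\lambda.$$

The absolute constants $A_0$ and $A_2$ are fixed in Appendix A-2. Let $g_\lambda(\cdot|x)$ maximize $\sum_a\pi(a|x)\hat f(x,a)-9\lambda d_\pi(x)$ over all distributions on $\mathcal Y$.

Start from $\pi^{(0)}=\mu$. For $j=1,\dots,K$, put $\lambda=\lambda_j$ and $\pi^-=\pi^{(j-1)}$, and perform three steps.

1. Form the candidates $\mathcal C=\{T_\lambda\pi:\pi\in\Pi\cup\{g_\lambda,\pi^-\}\}$.
2. Let $\pi^+$ maximize ${\rm Lo}(\pi)=\hat{\mathcal V}_\lambda(\pi)-2\lambda\hat D^\pi$ over $\mathcal C$.
3. Let ${\rm Up}=\hat{\mathcal V}_\lambda(\pi^-)-8\lambda\hat D^{\pi^-}+\varepsilon\hat Q^{\pi^-}$. Set $\pi^{(j)}=\pi^+$ if ${\rm Lo}(\pi^+)\ge{\rm Up}+13\Gamma_\lambda$, and $\pi^{(j)}=\pi^-$ otherwise.

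The output is $\hat\pi=\pi^{(K)}$, which need not belong to $\Pi$. Testing across a geometric list of weights follows the idea of Lepski (1991).

### 3.6 Theoretical Guarantee

The following results are proved in Appendix A-1.

**Theorem 3.6.1.** There is an absolute constant $A$ such that, under Assumption 3.1 and with probability at least $1-\delta$, for all $\lambda\in\Lambda$ and all $\pi^*\in\Pi$,

$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)\le A\left[\lambda D^{\pi^*}+\frac{e^RL}{n\lambda}+\varepsilon^2\min\Big\{1,\frac{L}{n\lambda^2}\Big\}+\varepsilon^3\right].\tag{2}$$

On the same event, Equation 2 holds for every policy $\pi^*\notin\Pi$ after adding $6\varepsilon$ to its right side.

To optimize over the weight, define

$$\Psi(D,s)=\sqrt{\kappa Ds}+\min\{\varepsilon^2,(\varepsilon^2D^2s)^{1/3}\}+\varepsilon^3.$$

**Corollary 3.6.2.** Under Assumption 3.1, each statement holds with probability at least $1-\delta$.

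(a) Given $C\ge1$, a suitable single weight yields a gap of $O(\Psi(C,s))$ against all $\pi^*\in\Pi$ with $D^{\pi^*}\le C$.

(b) The list $\Lambda=\{R\,9^{-j}:0\le j\le\lceil\log_9n\rceil\}$ yields a gap of $O(\Psi(D^{\pi^*},s))$ against all $\pi^*\in\Pi$ simultaneously.

*Remarks:* At $\varepsilon=0$, Equation 2 holds against all policies and reads $O(\lambda D^{\pi^*}+e^RL/(n\lambda))$. The corresponding terms of Equation 1 have order $\lambda C^{\pi^*}+e^{4R}L/(n\lambda)$. For $\varepsilon>0$, the floor $\varepsilon^3$ carries no factor of coverage or of $e^R$. Table 2 shows the four regimes of the rate. In the second regime, more data gives no improvement until enough close comparisons have been observed.

Table 2. Order of $\Psi(C,s)$ for fixed $R$, as the sample grows.

| Range of $n/L$ | Performance gap |
|---|---|
| up to $C/\varepsilon^4$ | $\sqrt{CL/n}$ |
| $C/\varepsilon^4$ to $C^2/\varepsilon^4$ | $\varepsilon^2$ |
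| $C^2/\varepsilon^4$ to $C^2/\varepsilon^7$ | $(\varepsilon^2C^2L/n)^{1/3}$ |
| beyond $C^2/\varepsilon^7$ | $\varepsilon^3$ |

## 4. MINIMAX EVALUATION

We now compare the method with all possible learners. A learner may know $\rho,\mu,\Pi$ and $\mathcal F$, may randomize, and may output any policy. The proofs are in Appendix A-3.

### 4.1 Matching Lower Bound

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $R\ge2$, $C\ge8$, $\varepsilon\in[0,1]$, let $k,n\ge1$ be integers, and put $s=k/n$. For every learner there is an instance satisfying Assumption 3.1, with $|\Pi|,|\mathcal F|\le2^k$ and a deterministic $\pi^*\in\Pi$ with $C^{\pi^*}=D^{\pi^*}\le C$, on which, with probability at least $1/8$,

$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)\ge c\left[\min\{\sqrt{\kappa Cs},\,1,\,C/\kappa\}+\min\{\varepsilon^2,(\varepsilon^2C^2s)^{1/3}\}+\varepsilon^3\right].$$

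*Remarks:* With $\delta=1/10$ and one weight, $L\le5k$. Hence the minimax gap at confidence $9/10$ is $\Theta(\Psi(C,k/n))$ whenever $\sqrt{\kappa Ck/n}\le\min\{1,C/\kappa\}$. This holds under either coverage coefficient, with absolute constants.

### 4.2 Necessity of the Design Choices

**Proposition 4.2.**

(a) A learner that uses the labels only to select a member of $\mathcal F$ has worst-case expected gap at least $\varepsilon/2$ against $\Pi$, for every $n$.

(b) Against unrestricted policies of coverage 2, every learner has worst-case gap $\Omega(\varepsilon)$, for every $n$.

(c) No learner that is not given $\varepsilon$ satisfies Corollary 3.6.2(b) with $\delta=1/10$ for all $\varepsilon$, whatever the absolute constant.

Part (a) applies to any penalized maximization of a fitted reward, including the objective analyzed in Equation 1. Part (b) shows that the term $6\varepsilon$ in Theorem 3.6.1 has the right order.

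## 5. CONCLUSION AND DISCUSSION

### 5.1 Research Contribution

We removed exact realizability from the guarantee of Wang and Ge (2026) and determined the minimax cost of doing so. An approximation error $\varepsilon$ costs order $\varepsilon^3$ in the limit. For fixed $R$, reaching this limit takes order $C^2L/\varepsilon^7$ comparisons.

### 5.2 Practical Implication

The analysis supports holding out preference labels to compare candidate policies after the reward has been fitted. It also identifies comparisons between two good responses of similar quality as the data that correct an imperfect reward model most accurately.

### 5.3 Future Work

*First*, our result is statistical. The method enumerates the two classes and needs quantiles under $\pi_{\rm ref}$, and we have neither optimized its constants nor tested it empirically. *Second*, like Equation 1, it assumes that the data come from a known reference policy. *Third*, we do not determine the optimal dependence on $R$ below the sample threshold of Section 4.1.

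## Appendix A-1

In this section, we prove Theorem 3.6.1 and Corollary 3.6.2. The supporting lemmas are in Appendix A-2. Write $\mathcal J_\lambda(\pi)=\mathcal V(\pi)-\lambda D^\pi$, and note that $R^2\le\kappa$.

**Proof of Theorem 3.6.1.** If $n<4N$, then $s$ exceeds an absolute positive constant. In that case $\lambda D^{\pi^*}+\kappa s/\lambda\ge2\sqrt{\kappa s}=\Omega(R)$, and the claim is trivial. Otherwise we work on the events of Lemmas A-2-1 and A-2-3, which hold together with probability at least $1-\delta$.

Fix a step $j$. Write $\lambda=\lambda_j$, $\Gamma=\Gamma_\lambda$ and $U_j=\max_{\pi\in\mathcal C}\mathcal J_{3\lambda}(\pi)$, and put $\lambda_0=9\lambda_1$. We claim that

$$\mathcal J_{\lambda_j}(\pi^{(j)})\ge\max\{\mathcal J_{\lambda_{j-1}}(\pi^{(j-1)}),\ U_j-80\Gamma\}.\tag{3}$$

By Lemma A-2-2(i), every candidate has $Q^\pi=0$ and $\lambda d_\pi\le4R$. The policy $\pi^-$ is either $\mu$ or an output of an earlier operator, so $\lambda d_{\pi^-}\le R$. Lemma A-2-3 therefore applies to all of them. With its offset $o_\lambda$, and with $Q=Q^{\pi^-}$, it gives

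$$\mathcal J_{3\lambda}(\pi)-3\Gamma\le{\rm Lo}(\pi)-o_\lambda\le\mathcal J_\lambda(\pi)+3\Gamma\qquad(\pi\in\mathcal C),\tag{4}$$

$$\mathcal J_{9\lambda}(\pi^-)-10\Gamma\le{\rm Up}-o_\lambda\le\mathcal J_{7\lambda}(\pi^-)+2\varepsilon Q+10\Gamma.\tag{5}$$

Suppose that the method switches to $\pi^+$. Equations 4 and 5 give $\mathcal J_\lambda(\pi^+)\ge\mathcal J_{9\lambda}(\pi^-)\ge\mathcal J_{\lambda_{j-1}}(\pi^-)$. Equation 4 and the choice of $\pi^+$ give $\mathcal J_\lambda(\pi^+)\ge U_j-6\Gamma$.

Suppose instead that it keeps $\pi^-$. The first bound in Equation 3 holds because $\lambda_j<\lambda_{j-1}$. The failed test gives

$$U_j\le\mathcal J_{7\lambda}(\pi^-)+2\varepsilon Q+26\Gamma.$$

Since $T_\lambda\pi^-\in\mathcal C$, Lemma A-2-2(ii) gives

$$U_j\ge\mathcal J_{7\lambda}(\pi^-)+3\varepsilon Q-\Gamma.$$

Hence $\varepsilon Q\le27\Gamma$, and $\mathcal J_\lambda(\pi^-)\ge\mathcal J_{7\lambda}(\pi^-)\ge U_j-80\Gamma$. This proves Equation 3.

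Iterating Equation 3 yields $\mathcal V(\hat\pi)\ge\mathcal J_{\lambda_K}(\pi^{(K)})\ge U_j-80\Gamma_{\lambda_j}$ for every $j$. For $\pi^*\in\Pi$, Lemma A-2-2(iii) gives $U_j\ge\mathcal J_{8\lambda}(\pi^*)-\Gamma$, so

$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)\le8\lambda D^{\pi^*}+81\Gamma.$$

For an arbitrary $\pi^*$, apply parts (iii) and (iv) of that lemma to $g_\lambda$. The gap is then at most $10\lambda D^{\pi^*}+6\varepsilon+82\Gamma$. Finally, the term $\lambda$ in $\mathcal E_\lambda$ is at most $\lambda D^{\pi^*}$. ∎

**Proof of Corollary 3.6.2.** Let $D=C$ in part (a) and $D=D^{\pi^*}$ in part (b). Gaps never exceed $R$, so we may assume $\sqrt{\kappa Ds}<R$, which implies $s<1$. Put

$$\lambda'=\sqrt{\kappa s/D},\qquad\lambda''=\max\{\lambda',(\varepsilon^2s/D)^{1/3}\}.$$

Both are at most $R$, and both are at least $\kappa s/R\ge R/n$.

The bracket in Equation 2 is at most $2\sqrt{\kappa Ds}+\varepsilon^2+\varepsilon^3$ at $\lambda'$. It is at most $2\sqrt{\kappa Ds}+2(\varepsilon^2D^2s)^{1/3}+\varepsilon^3$ at $\lambda''$. Taking the better weight proves (a). The list in (b) has a point within a factor 9 of either weight, and this changes the bracket by a factor of at most 81. ∎

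## Appendix A-2

In this section, we prove the supporting lemmas. We use three elementary facts: $|\sigma''|\le\sigma'$, hence $\sigma'(y+t)\le e^{|t|}\sigma'(y)$, and $\sigma'\ge1/(4\kappa)$ on $[-R,R]$.

Let $H^2(u,v)=1-\sum_h\sqrt{p_u(h)p_v(h)}$. Let $\tilde z$ be the point of $[\Delta\hat f-3\varepsilon,\Delta\hat f+3\varepsilon]$ nearest to $z$. Expectations involving $\hat f$ are taken over a fresh tuple.

**Lemma A-2-1.** There is an absolute constant $A_1$ such that, with probability at least $1-\delta/2$,

$$\mathbb E H^2(z,\tilde z)\le A_1s,\qquad\mathbb E(z-\tilde z)^2\le40A_1\kappa s.$$

Proof. Fix $f$, and put $u=\Delta f$ and $v=\Delta f^\circ$. If $u>v+2\varepsilon$, then $z\le v+\varepsilon<u-\varepsilon$. The ratio $p_{u-\varepsilon}(h)/p_{v+\varepsilon}(h)$ increases in $h$, so

$$\mathbb E_{h\sim p_z}\sqrt{\frac{p_{u-\varepsilon}(h)}{p_{v+\varepsilon}(h)}}\le\mathbb E_{h\sim p_{v+\varepsilon}}\sqrt{\frac{p_{u-\varepsilon}(h)}{p_{v+\varepsilon}(h)}}=1-H^2(u-\varepsilon,v+\varepsilon).$$

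The case $u<v-2\varepsilon$ is symmetric. Thus $\mathbb E\exp(\ell_{f,f^\circ}/2)\le e^{-G(f)}$, where

$$G(f)=\mathbb E\big[\mathbb I\{|u-v|>2\varepsilon\}H^2(u-\tau,v+\tau)\big].$$

Let $n_1=\lceil n/2\rceil$ be the size of the first half and $L_1=\log(2|\mathcal F|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\sum\ell_{f,f^\circ}\le2L_1-2n_1G(f)\quad\text{for all }f\in\mathcal F.$$

The definition of $\hat f$ then gives $\sum\ell_{f^\circ,\hat f}\le\max_f\sum\ell_{f,f^\circ}\le2L_1$. By antisymmetry, $G(\hat f)\le2L_1/n_1=O(s)$.

Next put $\vartheta(u,v)=|\int_u^v\sqrt{\sigma'}|\le\pi$. Since $(\arcsin\sqrt\sigma)'=\sqrt{\sigma'}/2$, we have $H^2=1-\cos(\vartheta/2)$. Therefore

$$\vartheta^2/10\le H^2\le\vartheta^2/8.$$

Now take $u=\Delta\hat f$, and suppose $z<u-3\varepsilon$. Then $u>v+2\varepsilon$. Shifting $[z,\tilde z]$ by $v+\varepsilon-z\in[0,2\varepsilon]$ places it inside $[v+\varepsilon,u-\varepsilon]$, so

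$$\vartheta(z,\tilde z)\le e^\varepsilon\,\vartheta(v+\varepsilon,u-\varepsilon).$$

The case $z>u+3\varepsilon$ is symmetric, and otherwise $z=\tilde z$. Hence $\mathbb EH^2(z,\tilde z)=O(G(\hat f))$, which is the first claim.

Both $z$ and $\tilde z$ lie in $[-R,R]$, so $(z-\tilde z)^2\le4\kappa\,\vartheta(z,\tilde z)^2\le40\kappa H^2(z,\tilde z)$. This is the second claim. ∎

From now on we condition on the first half of the data and assume this event. Define

$$\zeta(x,a)=\mathbb E_{b\sim\mu}|z-\tilde z|,\qquad\eta(x)=\mathbb E_{a\sim\mu}\,\zeta(x,a)^2,\qquad m(x)=\mathbb E_{a\sim\mu}[r^*(x,a)-\hat f(x,a)].$$

Jensen's inequality gives $\mathbb E\eta=O(\kappa s)$. Averaging $z-\Delta\hat f$ over $b$ gives

$$|r^*(x,a)-\hat f(x,a)-m(x)|\le3\varepsilon+\zeta(x,a).\tag{6}$$

For any nonnegative measure $\omega$ on $\mathcal Y$ and any policy $\pi$, the AM–GM and Cauchy–Schwarz inequalities give

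$$\sum_a\omega(a)\zeta(x,a)\le\lambda\sum_a\frac{\omega(a)^2}{\mu(a|x)}+\frac{\eta(x)}{4\lambda},\qquad\mathbb E_\pi\zeta=O(\sqrt{\kappa D^\pi s}).\tag{7}$$

**Lemma A-2-2.** If $A_0$ is large enough, the following hold for every $\lambda\in\Lambda$ and every policy $\pi$.

(i) $Q^{T_\lambda\pi}=0$, and $\lambda d_{T_\lambda\pi}\le4R$ everywhere.

(ii) If $\lambda d_\pi\le R$ everywhere, then $\mathcal J_{3\lambda}(T_\lambda\pi)\ge\mathcal J_{7\lambda}(\pi)+3\varepsilon Q^\pi-\Gamma_\lambda$.

(iii) $\mathcal J_{3\lambda}(T_\lambda\pi)\ge\mathcal J_{8\lambda}(\pi)-\Gamma_\lambda$.

(iv) $\mathcal J_{8\lambda}(g_\lambda)\ge\mathcal J_{10\lambda}(\pi)-6\varepsilon-\Gamma_\lambda$.

Proof. First assume $\lambda d_\pi\le R$ everywhere. If $\lambda$ is inactive, then $T_\lambda\pi=\pi$ and $Q^\pi=0$, so (i) and (ii) are immediate.

Let $\lambda$ be active. Fix $x$, and write $q=q_\pi(x)$ and $d=d_\pi(x)$. Since $\sum_a\nu_x(a)^2/\mu(a|x)\le\varepsilon/\lambda$,

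$$\lambda d_{T_\lambda\pi}(x)\le2\lambda d+2\varepsilon q\le4R.\tag{8}$$

The moved mass gains at least $16\varepsilon$ in $\hat f$. By Equations 6 and 7, the true reward at $x$ increases by at least

$$10\varepsilon q-\sum_aq\,\nu_x(a)\zeta(x,a)-\sum_a\pi(a|x)\zeta(x,a)\ \ge\ 9\varepsilon q-\lambda d-\frac{\eta(x)}{2\lambda}.$$

By Equation 8, the penalty $3\lambda d_{T_\lambda\pi}(x)$ is at most $6\lambda d+6\varepsilon q$. Subtracting it and averaging over $x$ proves (ii).

For a general $\pi$, the first step of $T_\lambda$ enforces $\lambda d\le R$ and does not increase $d$. At each changed review it loses at most $R<\lambda d_\pi(x)$. Parts (i) and (iii) follow.

For (iv), Equations 6 and 7 show that every policy satisfies

$$|\mathcal V(\pi)-\mathbb E_\pi\hat f-\mathbb Em|\le3\varepsilon+\lambda D^\pi+O(\kappa s/\lambda).$$

Apply this to $g_\lambda$ and to $\pi$, and use $\mathbb E_{g_\lambda}\hat f-9\lambda D^{g_\lambda}\ge\mathbb E_\pi\hat f-9\lambda D^\pi$. ∎

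Let $\mathcal P$ consist of the policies obtained from $\Pi\cup\{\mu\}\cup\{g_\lambda:\lambda\in\Lambda\}$ by applying, in order, any subsequence of $T_{\lambda_1},\dots,T_{\lambda_K}$. This set depends only on the first half of the data, and it contains every policy that the method evaluates. Moreover,

$$K|\mathcal P|/\delta\le K2^K(|\Pi|+K+1)/\delta\le e^{2L}.$$

**Lemma A-2-3.** Choose $A_2$ and then $A_0$ large enough, and let $n\ge4N$. There are numbers $o_\lambda$, not depending on the policy, such that the following holds with probability at least $1-\delta/2$. For all $\lambda\in\Lambda$ and all $\pi\in\mathcal P$ with $\lambda d_\pi\le4R$ everywhere,

$$|\hat{\mathcal V}_\lambda(\pi)-\mathcal V(\pi)-o_\lambda|\le\lambda D^\pi+\varepsilon Q^\pi+\Gamma_\lambda,\qquad\lambda|\hat D^\pi-D^\pi|\le\Gamma_\lambda,\qquad\varepsilon|\hat Q^\pi-Q^\pi|\le\Gamma_\lambda.$$

Proof. We use four concentration events for each pair $(\lambda,\pi)$, each with failure probability at most $e^{-2L}/8$. A union bound then suffices.

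By Hoeffding's inequality, the last two deviations are $O(R\sqrt s)=O(\lambda+\kappa s/\lambda)$. It remains to prove the first bound.

*Step 1: the medians.* Let $P$ be the law of a tuple. Let $\tilde P$ be its law when the label has logit $\tilde z$ instead of $z$. The block size $n_0$ satisfies $n_0\le1/(A_2s)$ and $1/n_0=O(s)$. By Lemma A-2-1, if $A_2\ge128A_1$, then

$${\rm TV}(P^{n_0},\tilde P^{n_0})\le\sqrt{2n_0\,\mathbb EH^2(z,\tilde z)}\le1/8.$$

Let $P'$ be either $P$ or $\tilde P$, and let $Z$ be a score. By Chebyshev's inequality under $P'$ and the last display, a block mean lies within $\sqrt{8\,\mathbb E_{P'}Z^2/n_0}$ of $\mathbb E_{P'}Z$ with probability at least $3/4$ under $P$. Hoeffding's inequality over the blocks then gives

$$|\text{median}-\mathbb E_{P'}Z|=O\big(\sqrt{s\,\mathbb E_{P'}Z^2}\big),\tag{9}$$

except with probability $e^{-N/8}$. This is at most $e^{-2L}/8$ for large $A_2$.

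*Step 2: close comparisons.* For an inactive weight, $Z^{\rm near}=0$ and $\bar\pi=\pi$. For an active weight we use $P'=P$. The lower bound on the mass of the band gives $\mathbb E(Z^{\rm near})^2\le80\varepsilon^2D^\pi/\lambda$.

Let $\mu_B$ denote $\mu(\cdot|x)$ conditioned on $B_x$, and put $\phi(z)=z-2\tanh(z/2)$. Since $4\sigma(z)-2=2\tanh(z/2)$,

$$\mathcal V(\pi)-\mathcal V(\bar\pi)-\mathbb EZ^{\rm near}=\mathbb E_x\sum_{a\in B_x}\pi(a|x)\,\mathbb E_{b\sim\mu_B}\phi(z).$$

For $a,b\in B_x$, Equation 6 gives $|z|\le22\varepsilon+\zeta(x,a)+\zeta(x,b)$. Since $0\le\phi'(z)\le\min\{1,z^2/4\}$,

$$|\phi(z)|\le(22\varepsilon)^3/12+\zeta(x,a)+\zeta(x,b).$$

The bias is therefore at most $O(\varepsilon^3)+\mathbb E_\pi\zeta+\mathbb E_{\bar\pi}\zeta$ in absolute value.

*Step 3: distant comparisons.* Here we use $P'=\tilde P$. By Taylor's theorem, the factor in parentheses in $Z^{\rm far}$ has conditional mean $\tilde z+\gamma(x,a,b)$, where

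$$|\gamma|\le\tfrac92e^{3\varepsilon}\varepsilon^2.$$

Its conditional variance is $\sigma'(\tilde z)/\sigma'(u)^2=O(\kappa)$. Since $R^2\le\kappa$, we obtain $\mathbb E_{\tilde P}(Z^{\rm far})^2=O(\kappa D^\pi)$. Writing $\gamma(x,a)=\mathbb E_{b\sim\mu}\gamma(x,a,b)$, we also have

$$\big|\mathbb E_{\tilde P}Z^{\rm far}-\mathcal V(\bar\pi)+\mathcal V(\mu)-\mathbb E_{\bar\pi}\gamma\big|\le\mathbb E_{\bar\pi}\zeta.$$

*Step 4: the quadratic bias is common.* Put $\gamma_B(x)=\mathbb E_{a\sim\mu_B}\gamma(x,a)$, with $\gamma_B(x)=0$ if $B_x=\emptyset$. Define $o_\lambda=\mathbb E_x\gamma_B(x)-\mathcal V(\mu)$. With $q=q_\pi(x)$ and $d=d_\pi(x)$, we show that

$$W(x):=\Big|\sum_a\bar\pi(a|x)\gamma(x,a)-\gamma_B(x)\Big|\le\varepsilon q+\frac{\lambda d}{2}+O(\mathcal E_\lambda).\tag{10}$$

If $\lambda$ is inactive, then $\lambda<\sqrt s$, or $\lambda>\varepsilon^2$, or $\varepsilon>1/30$. In each case $\varepsilon^2\le30\mathcal E_\lambda$, and $W(x)=O(\varepsilon^2)$ suffices.

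If $\lambda$ is active, then $|\gamma|\le5\varepsilon^2$ and $10\varepsilon^2\le\varepsilon$. The maximality of $t_x$ gives $\mu(\hat f>t_x|x)<\lambda/\varepsilon$. There are two cases.

- Suppose $B_x\ne\emptyset$. On $B_x$ the policy $\bar\pi$ is proportional to $\mu_B$, so only responses outside $B_x$ contribute to $W(x)$. By Cauchy–Schwarz, $\pi(\hat f>t_x|x)\le\sqrt{d\lambda/\varepsilon}$. Hence
$$W(x)\le10\varepsilon^2\big(q+\sqrt{d\lambda/\varepsilon}\big)\le\varepsilon q+\lambda d/2+50\varepsilon^3.$$
- Suppose $B_x=\emptyset$. Then $\mu(S_x|x)\le\lambda/(20\varepsilon^2)+\lambda/\varepsilon\le\lambda/(12\varepsilon^2)$. By Cauchy–Schwarz, $1-2q\le(1-q)^2\le d\,\mu(S_x|x)$. Hence
$$W(x)\le5\varepsilon^2\le10\varepsilon^2q+5\lambda d/12.$$

This proves Equation 10.

*Step 5: summing the errors.* By Equations 7 and 9, the errors from Steps 2 and 3 total

$$O\Big(\varepsilon^3+\sqrt{\kappa D^\pi s}+\mathbb I\{\lambda\text{ active}\}\sqrt{\varepsilon^2D^\pi s/\lambda}\Big)\le\frac{\lambda D^\pi}{2}+O(\mathcal E_\lambda).$$

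The inequality uses AM–GM and the fact that $s\le\lambda^2$ for active weights. Adding the average of Equation 10 over $x$ completes the proof. ∎

## Appendix A-3

In this section, we prove Theorem 4.1 and Proposition 4.2. Here $s=k/n$.

**A family of instances.** Fix $\alpha\in(0,1]$. One review has probability $1-\alpha$ and zero rewards. The remaining probability is spread evenly over $k$ cells of $M$ reviews each. The responses are $0,1,2$, and $\mu=(1-2w,w,w)$ with $w=2\alpha/C\le1/4$.

For $v\in\{1,2\}^k$, the policy $\pi_v$ plays $v_j$ in cell $j$ and plays $0$ at the zero-reward review. Let $\Pi=\{\pi_v\}$. Then $C^{\pi_v}\le2+\alpha/w\le C$.

Let $G_1$ be a law on reward vectors under which the mean reward of response 1 exceeds every other mean by at least $\theta>0$. Let $G_2$ be the same law with responses 1 and 2 exchanged. Given $v$, each review in cell $j$ receives a fixed reward vector, drawn independently from $G_{v_j}$. Let $I$ be the Kullback–Leibler (KL) divergence between the laws of $(a,b,h)$ under $G_1$ and $G_2$, with the reward vector averaged out.

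**Lemma A-3-1.** If $\alpha I\le s/2$ and $M$ is large enough, then for every learner some realization of $(v,r^*)$ has $\mathcal V(\pi_v)-\mathcal V(\hat\pi)\ge\alpha\theta/10$ with probability at least $1/8$.

Proof. We follow the method of Assouad (1983). Draw $v$ uniformly. First consider the experiment in which every observation uses a fresh reward vector. Changing one coordinate of $v$ changes the law of the data by KL divergence $n\alpha I/k\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $X\in[0,1]$ be the probability that $\hat\pi$ disagrees with $\pi_v$, averaged over the $kM$ reviews. Comparing the two values of each coordinate gives $\mathbb EX\ge1/4$. Hence $\Pr(X\ge1/8)\ge1/7$. The gap computed with mean rewards is at least $\alpha\theta X$.

This experiment can be coupled with the actual one unless one of the $kM$ reviews repeats, which has probability at most $n^2/M$. In the actual experiment, the observed reviews in the cells have total mass at most $n/M$. Given $v$, the data and $\hat\pi$, the reward vectors of the other reviews are independent and have their prior laws. By Chebyshev's inequality, the actual gap minus the mean-reward gap tends to zero in probability as $M\to\infty$, uniformly over learners.

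For large $M$, the gap is thus at least $\alpha\theta/10$ with probability at least $1/8$. Averaging over $(v,r^*)$ yields a realization with the same property. ∎

**Proof of Theorem 4.1.** It suffices to obtain each of the three terms separately. The second and third terms vanish when $\varepsilon=0$, so for them we assume $\varepsilon>0$.

*First term.* Let $G_1$ be the point mass at $(0,R,R-\theta)$, with $\theta\le1$. Let $\mathcal F$ contain the $2^k$ possible reward functions. Take $\alpha=\min\{1,C/\kappa\}$, so that $w\le2/\kappa$.

The divergence ${\rm KL}(p_u\|p_{u'})$ is at most $(u-u')^2/2$ times the maximum of $\sigma'$ between $u$ and $u'$. The pair $\{1,2\}$ has probability $2w^2$ and divergence at most $\theta^2/2$. The pairs $\{0,1\}$ and $\{0,2\}$ have total probability at most $4w$ and divergence at most $e\theta^2/(2\kappa)$. Thus

$$I\le8w\theta^2/\kappa,\qquad\alpha I\le16\alpha^2\theta^2/(\kappa C).$$

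Lemma A-3-1 applies with $\alpha\theta=\min\{\alpha,\sqrt{\kappa Cs/32}\}$.

*Second term.* Let $\xi$ be a uniform sign, and define $\theta$ by

$$\sigma(1-\theta)=\mathbb E\,\sigma(1+\xi\varepsilon/2).\tag{11}$$

Monotonicity gives $\theta\le\varepsilon/2$. Since $\sigma'\le1/4$ and $\sigma''$ is bounded above by a negative constant on $[1/2,3/2]$, we also have $\theta=\Omega(\varepsilon^2)$.

Let $G_1$ be the law of $(0,\,1+\xi\varepsilon/2,\,1-\theta)$. Let $\mathcal F$ contain the single function that equals $(0,1,1)$ on the cells and zero elsewhere. Assumption 3.1 holds.

By Equation 11, comparisons with response 0 have the same law under $G_1$ and $G_2$. Under $G_1$, response 1 beats response 2 with probability $\mathbb E\sigma(\theta+\xi\varepsilon/2)=1/2+t$, where $0\le t\le\theta/4$. This pair has divergence

$$2t\log\frac{1+2t}{1-2t}\le16t^2\le\theta^2.$$

Hence $\alpha I\le8\alpha^3\theta^2/C^2$. Take $\alpha=\min\{1,(C^2s/(16\theta^2))^{1/3}\}$. Lemma A-3-1 applies with $\alpha\theta=\min\{\theta,(\theta C^2s/16)^{1/3}\}$.

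*Third term.* Delete response 0, and take $\alpha=1$ and $\mu=(1/2,1/2)$. Then $C^{\pi_v}=2$, and the proof of Lemma A-3-1 is unchanged. Let $G_1$ be the law of $(1+z,1)$, where $\tanh(z/2)$ equals $2\varepsilon/5$ with probability $1/3$ and $-\varepsilon/5$ otherwise.

We have $|z|\le\varepsilon$, so $\mathcal F=\{0\}$ satisfies Assumption 3.1. Since $\mathbb E\tanh(z/2)=0$, we have $I=0$. The power series of ${\rm artanh}$ gives

$$\theta=\mathbb Ez=\tfrac23\big[{\rm artanh}(2\varepsilon/5)-2\,{\rm artanh}(\varepsilon/5)\big]\ge\tfrac43(\varepsilon/5)^3.$$

Lemma A-3-1 yields the third term. ∎

**Proof of Proposition 4.2.**

(a) Take one review, two equally likely responses, $\mathcal F=\{0\}$, and the two deterministic policies. The output has the same law under rewards $(\varepsilon,0)$ and $(0,\varepsilon)$. The two expected gaps sum to $\varepsilon$.

(b) Take $M$ equally likely reviews, two equally likely responses, and $\mathcal F=\{0\}$. Give the reviews independent reward vectors $(1+\xi\varepsilon,1)$. As $M\to\infty$, the argument of Lemma A-3-1 shows that $\mathcal V(\hat\pi)\to1$ in probability. The value of the best deterministic policy tends to $1+\varepsilon/2$.

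(c) Fix $\varepsilon>0$, let $\theta$ be given by Equation 11, and let $n$ be large. Take $R=2$, $M=n^3$ equally likely reviews, and three responses with $\mu(1|x)=n^{-1/3}$ and $\mu(2|x)=n^{-3/4}$. Let $\Pi$ contain the policies that always play 1 and always play 2. Let $\mathcal F=\{f\}$ with $f=(0,\,1-\theta,\,1-\theta/2)$.

In the first instance $r^*=f$, so the approximation error is zero. In the second, the reviews have independent reward vectors $(0,\,1+\xi\varepsilon/2,\,1-\theta/2)$, so the error is at most $\varepsilon$.

By Equation 11, the two data sets can be coupled unless a review repeats or responses 1 and 2 are compared. This has probability at most $n^{-1}+2n^{-1/12}$, which tends to zero.

Let $Y$ be the average probability with which $\hat\pi$ plays response 2. In the first instance, the gap to "always 2" is at least $(1-Y)\theta/2$. In the second, the gap to "always 1" is at least $Y\theta/2$ minus a term that tends to zero in probability. For large $n$, one of these gaps is therefore at least $\theta/5=\Omega(\varepsilon^2)$ with probability at least $2/5$, for some fixed realization of the rewards.

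The two comparators have coverage $n^{3/4}$ and $n^{1/3}$. Corollary 3.6.2(b) would bound their gaps by $o(1)$ and $O(\varepsilon^3)+o(1)$, respectively. This is a contradiction when $\varepsilon$ is small and $n$ is large. ∎

## References

Amortila P, Cao T, Krishnamurthy A (2024) Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

Assouad P (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*.

Barla A, Nevali E, Viano L, Cevher V (2026) Provably avoiding over-optimization in Direct Preference Optimization without knowing the data distribution. arXiv:2602.06239.

Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J (2018) Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.

Foster DJ, Syrgkanis V (2023) Orthogonal statistical learning. *Annals of Statistics*.

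Frauen D, Deviyani A, van der Schaar M, Feuerriegel S (2026) Nonparametric LLM evaluation from preference data. arXiv:2601.21816.

Gabbianelli G, Neu G, Papini M (2024) Importance-weighted offline learning done right. *ALT*.

Gölz P, Haghtalab N, Yang K (2025) Distortion of AI alignment: Does preference optimization optimize for preferences? Preprint.

Huang A, Zhan W, Xie T, Lee JD, Sun W, Krishnamurthy A, Foster DJ (2024) Correcting the mythos of KL-regularization: Direct alignment without overoptimization via $\chi^2$-preference optimization. arXiv:2407.13399.

Huber PJ (1965) A robust version of the probability ratio test. *Annals of Mathematical Statistics*.

Lepski OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.

Lugosi G, Mendelson S (2019) Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*.

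Siththaranjan A, Laidlaw C, Hadfield-Menell D (2024) Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*.

Wang L, Krishnamurthy A, Slivkins A (2024) Oracle-efficient pessimism: Offline policy optimization in contextual bandits. *AISTATS*.

Wang Y, Ge Y (2026) Align generative artificial intelligence with human preferences: A novel large language model fine-tuning method for online review management. arXiv preprint.

Zhan W, Uehara M, Kallus N, Lee JD, Sun W (2023) Provable offline preference-based reinforcement learning. arXiv:2305.14816.

Zhang Y, Belloni A, Fang EX, Lu J, Xu X (2025) Fisher random walk: Automatic debiasing contextual preference inference for large language model evaluation. arXiv:2509.05852.

Zhao H, Ye C, Gu Q, Zhang T (2024) Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.

Zhu B, Jordan MI, Jiao J (2023) Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.
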